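\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lm}{Lemma}
\newtheorem{as}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathcal{E}_s}
\newcommand{\Ef}{\mathcal{E}_f}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\av}[2]{\mathsf{M}_{#1}[#2]}
\allowdisplaybreaks

\begin{document}

\title{Exact Convergence Rates of Local-Loss Workload Balancing without Strong Convexity or a Drift Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ComDML balances the workload in decentralized learning by letting a slow agent train the first part of a model on a local loss while a fast agent trains the rest. Its convergence theorem bounds the squared gradient of the fast agent-side by $\mathcal{O}((RA)^{-1/2}+R^{-1})$ after $R$ rounds with $A$ agents per round. However, the convex case of that theorem needs strong convexity, bounded gradients, and a summable drift of the activations. We remove all three conditions for jointly smooth convex losses with bounded level sets, and we obtain the faster rate $\mathcal{O}((RA)^{-6/11}+R^{-6/5})$ on both sides, with one constant step size per side. Both exponents are exact. More generally, we determine the worst-case error as a function of the two step sizes, up to absolute constants. With a common step size, the exact exponent of $RA$ is $3/7$. When only the slow agent-side is convex, we recover the original rate up to a logarithm, again with no drift assumption. The proofs rest on two facts: stochastic gradient descent on a convex loss moves along nearly straight segments, and straight motion costs a convex downstream learner very little.
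\end{abstract}

\section{Introduction}

Devices that train a model together rarely have equal resources, and in a synchronous round the weakest device sets the pace. Local-loss split training relieves such a device. It keeps the first layers and a small auxiliary head, and it sends its activations to a stronger partner, which trains the remaining layers at the same time \cite{belilovsky,han}. Sajjadi Mohammadabadi, Yang, Yan, and Zhang \cite{comdml} built ComDML, a server-less workload balancing method, on this idea. The cost of the parallelism is that the fast agent optimizes a loss that changes whenever the slow agent takes a step.

The usual analysis controls this change by assumption. Theorem~1 of \cite{comdml} supposes that the total variation distances between the activation distributions and their limit have a finite sum. However, this is a hypothesis on the trajectory, and it need not hold under constant step sizes with persistent noise. Another line of work derives the required control from strong convexity \cite{jiang,shen,huang}. However, those bounds degenerate as the modulus $\mu$ tends to zero. At $\mu=0$, the slow agent-side can still travel a constant fraction of its initial distance to the optimum during the second half of training, however long the training is.

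In this paper, we determine the convergence rate of the parallel updates of ComDML for general smooth convex losses. A bound through the distance traveled by the slow agent-side leads to the exponents $1/2$ and $1$ of \cite{comdml}. We show that the relevant quantity is instead the deviation of its path from a straight line. Over a fraction $p$ of the training, the path moves by about $p$, but it bends by only $p^{3/2}$ on average, apart from noise. This gives the exponents $6/11$ and $6/5$. We then construct a convex loss on which gradient descent follows a helix, and we use it to prove that neither exponent can be improved. Our bounds do not depend on the dimension or on $\mu$. They also replace the smallest number of participating agents by its harmonic mean over the rounds.

\section{Background and Related Work}

\subsection{Local-loss Split Training}

Belilovsky et al.\ \cite{belilovsky} introduced the summable drift condition for decoupled greedy learning. It was carried over to federated split learning in \cite{han} and to ComDML in \cite{comdml}, which is the closest work to ours. The recent analysis of Kou et al.\ \cite{kou} still assumes a bound on the average drift. Wu et al.\ \cite{wu} treat simultaneous layer updates under a Polyak--{\L}ojasiewicz condition and prove convergence to a neighborhood. Nair et al.\ \cite{nair} change the protocol so that the auxiliary models receive feedback. In contrast, we keep the one-way protocol, assume nothing about the trajectory, and obtain a vanishing error with a matching lower bound.

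\subsection{Coupled and Time-varying Optimization}

The same one-way coupling appears in misspecified optimization, where the upstream problem is taken to be strongly convex or weakly sharp \cite{jiang,ahmadi}. Upstream problems with several solutions are handled in \cite{hamedani} through a pessimistic reformulation and a different algorithm. Multi-sequence stochastic approximation \cite{shen,huang} requires strong monotonicity of all sequences but one. When both sides are strongly convex, \cite{huang} gives the rate $\tilde{\mathcal{O}}(1/R)$ with constants that depend on $\mu$. We claim no improvement over that rate for fixed $\mu>0$ as $R\to\infty$. Tracking bounds without strong convexity are given in \cite{madden,kamijima} in terms of the change of the problem per round, so they do not distinguish straight motion from oscillation. To our knowledge, no tight rate was known when both sides are merely convex.

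Several of our tools have earlier sources. Time regularity of order $3/2$ for convex evolution inequalities goes back to Savar\'e \cite{savare}. Lemma~\ref{lm:straight} is a discrete and stochastic estimate in that spirit, with a separate proof. The Moreau envelope was used as a potential for stochastic gradient methods in \cite{davis}, confinement arguments like Lemma~\ref{lm:confine} appear in \cite{bottou}, and path lengths of gradient descent are studied in \cite{gupta}. Our lower bound uses the interpolation theorem of \cite{taylor}.

\section{Workload Balancing via Local-loss Split Training}

\subsection{Parallel Updates}

Consider $K$ agents and fix a split of the model. Let $x$ collect the slow agent-side layers and the auxiliary head, and let $y$ collect the fast agent-side layers. Agent $i$ has a local loss $f_i(x)$ and a fast agent-side loss $g_i(x,y)$, which depends on $x$ through the activations. Write $f$ and $g$ for their averages over the agents. In round $r$, the stochastic gradients of $A_r\ge1$ agents are averaged, which gives
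\begin{equation}\label{eq:update}
\begin{aligned}
x_{r+1}&=x_r-\alpha\,(\nabla f(x_r)+\xi_r),\\
y_{r+1}&=y_r-\eta\,(\nabla_y g(x_r,y_r)+\zeta_r).
\end{aligned}
\end{equation}
Here $\xi_r$ and $\zeta_r$ are the sampling errors, and $x_0$, $y_0$ and the numbers $A_r$ are deterministic.

This is the recursion analyzed in the appendix of \cite{comdml}, except that we allow $\alpha\ne\eta$. As in that analysis, a round consists of one aggregated step and each split is treated separately.

\subsection{Performance Measure}

Let $R\ge4$, and draw $\hat r$ uniformly from the integers in $[R/2,R)$, independently of the run. We measure the two sides by
\[
\Es=\E\|\nabla f(x_{\hat r})\|^2,\qquad
\Ef=\E\|\nabla_y g(x_{\hat r},y_{\hat r})\|^2 .
\]
Thus the fast agent-side is evaluated together with the slow agent-side model of the same round. In \cite{comdml} it is evaluated at a limiting slow agent-side model, which need not exist in our setting. If $f$ is $\mu$-strongly convex with minimizer $x^\star$, our bounds transfer to that measure, because under Assumption~\ref{as:smooth} below
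\[
\E\|\nabla_y g(x^\star,y_{\hat r})\|^2\le 2\Ef+2(L/\mu)^2\Es .
\]

\section{Convergence Analysis}

Let $\mathcal{F}_r$ denote the history before the samples of round $r$ are drawn. We use the following assumptions.

\begin{as}[$L$-smoothness]\label{as:smooth}
The gradients of $f$ and of $(x,y)\mapsto g(x,y)$ are $L$-Lipschitz.
\end{as}

\begin{as}[Bounded variance]\label{as:var}
Given $\mathcal{F}_r$, each of $\xi_r$ and $\zeta_r$ has mean zero and second moment at most $H^2/A_r$. The two errors may be dependent.
\end{as}

\begin{as}[Convex slow agent-side]\label{as:slow}
The loss $f$ is convex and has a minimizer $x^\star$ with $\|x_0-x^\star\|\le D$.
\end{as}

\begin{as}[Convex fast agent-side]\label{as:fast}
For every $x$, the loss $g(x,\cdot)$ is convex, and $g(x,y)\ge g(x,y_0)$ whenever $\|y-y_0\|\ge D$.
\end{as}

Assumption~\ref{as:smooth} asks for smoothness of $g$ in both arguments. This condition on the loss takes the place of the drift condition on the trajectory.

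The other assumptions are weaker than their counterparts in \cite{comdml}. Suppose that agents are sampled uniformly, as in the proof given there, and that their independent local errors have variance at most $\sigma^2$. Suppose also that the agents' gradients have variance at most $G^2$ around their mean. Then Assumption~\ref{as:var} holds with $H^2=\sigma^2+2(1-\min_rA_r/K)G^2$, and a gradient bound $G_1$ allows $G=G_1$. Similarly, $\mu$-strong convexity and a bound $G_1$ on $\nabla f(x_0)$ and $\nabla_yg(\cdot,y_0)$ give Assumptions~\ref{as:slow} and~\ref{as:fast} with $D=2G_1/\mu$.

Let $A=R/\sum_{r<R}A_r^{-1}$, so that $A\ge\min_rA_r$. Define the dimensionless quantities
\[
z=\frac{H^2}{L^2D^2RA},\qquad \tau_s=\alpha LR,\qquad \tau_f=\eta LR .
\]
Throughout, $\mathcal{O}(\cdot)$, $\lesssim$ and $\gtrsim$ hide only absolute constants. Negative powers of $z=0$ are read as $+\infty$. Both theorems are proved in the Appendix.

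\begin{thm}[Convergence without a drift assumption]\label{thm:upper}
Let Assumptions~\ref{as:smooth}--\ref{as:slow} hold, with $z\le1$ and $1\le\tau_s,\tau_f\le R/4$. Then
\[
\Es\lesssim L^2D^2\,\Phi_s,\qquad \Phi_s:=\tau_s^{-2}+\tau_sz ,
\]
and the fast agent-side satisfies the following bounds.
\begin{itemize}[leftmargin=*]
\item \textbf{Convex:} If Assumption~\ref{as:fast} holds and $\tau_f\le z^{-1/2}$, then $\Ef\lesssim L^2D^2\,\Phi_f$, where
\[
\Phi_f:=\tau_f^{-6/5}+\tau_fz+\Big(\frac{\tau_s^2z}{\tau_f}\Big)^{2/3}.
\]
Moreover, $\E[g(x_{\hat r},y_{\hat r})-\min_yg(x_{\hat r},y)]\lesssim LD^2\sqrt{\Phi_f}$.
\item \textbf{Non-convex:} If $g\ge0$, with no convexity assumed on $g$, then
\[
\Ef\lesssim L^2D^2\big(\Gamma/\tau_f+\tau_fz+\tau_s^2z\big),
\]
where $\Gamma=g(x_0,y_0)/(LD^2)+\ln R$.
\end{itemize}
\end{thm}

The three terms of $\Phi_f$ come from the bending of the slow agent-side path, from the noise of the fast agent-side, and from the noise that it inherits from the slow agent-side. Balancing them gives explicit rates.

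\begin{cor}[Tuned rates]\label{cor:rates}
Let Assumptions~\ref{as:smooth}--\ref{as:slow} hold and let $z\le1$.
\begin{itemize}[leftmargin=*]
\item \textbf{Convex, two step sizes:} Under Assumption~\ref{as:fast}, the choice $\tau_s=\min\{R/4,z^{-7/22}\}$, $\tau_f=\min\{R/4,z^{-5/11}\}$ gives
\begin{equation}\label{eq:two}
\Es+\Ef=\mathcal{O}\big(L^2D^2(z^{6/11}+R^{-6/5})\big).
\end{equation}
\item \textbf{Convex, one step size:} Under Assumption~\ref{as:fast}, the choice $\tau_s=\tau_f=\min\{R/4,z^{-5/14}\}$ gives
\begin{equation}\label{eq:one}
\Es+\Ef=\mathcal{O}\big(L^2D^2(z^{3/7}+R^{-6/5})\big).
\end{equation}
\item \textbf{Non-convex:} If $g\ge0$, the choice $\tau_s=\min\{R/4,z^{-1/4}\}$, $\tau_f=\min\{R/4,\sqrt{\Gamma/z}\}$ gives
\[
\Es+\Ef=\mathcal{O}\big(L^2D^2(\sqrt{\Gamma z}+\Gamma/R)\big).
\]
\end{itemize}
\end{cor}

The corollary follows by substitution. For \eqref{eq:two}, note that $\tau_s^2z\tau_f^{4/5}\le1$, so the third term of $\Phi_f$ is at most the first.

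Since $z$ is proportional to $1/(RA)$, the rate \eqref{eq:two} improves both exponents of the convex fast agent-side bound in \cite{comdml}. The bound $\Phi_f$ only decreases when $\alpha$ is reduced. A strongly convex slow agent-side can therefore use the smaller step size suited to it. The non-convex bound matches the order stated in \cite{comdml} up to the logarithm in $\Gamma$. It trades the drift and gradient assumptions for convexity of the slow agent-side.

\section{Worst-case Evaluation}

We now show that every term in the convex bounds is necessary.

\begin{thm}[Matching lower bound]\label{thm:lower}
Fix $L,D>0$, $H\ge0$, integers $R\ge4$ and $A\ge1$, and step sizes $0<\alpha,\eta\le1/(4L)$. There is an instance that satisfies Assumptions~\ref{as:smooth}--\ref{as:fast} with $A_r=A$ and on which
\[
\Es+\Ef\gtrsim L^2D^2\min\{1,\Phi_s+\Phi_f\}.
\]
In this instance $x$ has at most three coordinates and $y$ has at most two. The agents have identical losses and independent errors of variance at most $H^2$.
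\end{thm}

Hence, for the step sizes covered by the convex case of Theorem~\ref{thm:upper}, the worst-case error has exact order $L^2D^2(\Phi_s+\Phi_f)$ whenever $\Phi_s+\Phi_f\le1$.

For every $\tau>0$ we have
\[
\tau^{-6/5}+\tau z\ge z^{6/11},\qquad \tau^{-6/5}+(\tau z)^{2/3}\ge z^{3/7}.
\]
Together with $\tau_f\le R/4$, this shows that \eqref{eq:two} is optimal among all constant step sizes up to $1/(4L)$. It also shows that \eqref{eq:one} is optimal among those with $\alpha=\eta$. Since $3/7<1/2<6/11$, separate step sizes are needed even to retain the exponent $1/2$ in this class.

These statements concern the parallel recursion \eqref{eq:update}. They do not restrict other algorithms, such as training one side after the other.

\section{Conclusion}

We determined the worst-case convergence rate of the parallel local-loss updates of ComDML on smooth convex losses. The rate is $(RA)^{-6/11}+R^{-6/5}$ with two step sizes and $(RA)^{-3/7}+R^{-6/5}$ with one. Neither result uses strong convexity, bounded gradients, or a drift assumption. A non-convex fast agent-side is covered at the usual rate up to a logarithm. Our analysis does not treat a non-convex slow agent-side, several local steps per round, or averaging across different splits.

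\section*{Appendix}

\subsection{Proof of Theorem~\ref{thm:upper}}

Rescale the variables by $D$ and the losses by $LD^2$, and translate $y$. We may then assume $L=D=1$, $y_0=0$ and $\alpha,\eta\le1/4$. Let $\nu_t^2$ be the rescaled variance bound in round $t<R$. Continue \eqref{eq:update} without noise for $t\ge R$, and set $\nu_t=0$ there. With $\nu^2:=Rz$, we have
\[
\textstyle\sum_t\nu_t^2=R\nu^2,\qquad \alpha\nu^2=\tau_sz,\qquad \eta\nu^2=\tau_fz .
\]
All iterates have finite second moments, since the gradients are Lipschitz.

We use three standard facts \cite{nesterov}. A nonnegative $1$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2\phi$. A gradient step of size at most $1$ on a convex $1$-smooth function is nonexpansive. Such a function also satisfies
\begin{equation}\label{eq:coco}
\phi(w)\ge\phi(x)+\langle\nabla\phi(x),w-x\rangle+\tfrac12\|\nabla\phi(w)-\nabla\phi(x)\|^2 .
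\end{equation}

For a nonnegative sequence and $k\in\{0,1,2\}$, define
\[
\av{k}{a_t}=R^{-k-1}\sum_{t=0}^{2R-1}t^ka_t ,
\]
with $0^0=1$. Note that $\av{k+1}{a_t}\le2\av{k}{a_t}$. We begin with a summation lemma.

\begin{lm}\label{lm:sum}
Let $a_t,d_t,c_t\ge0$, and let $\pi$ be a probability vector on $\{0,\dots,n\}$. Suppose that $\sum_j\pi_ja_{t+j}\le a_t-d_t+c_t$ for all $t\ge0$. Then, for $k\in\{1,2\}$,
\[
\av{k}{d_t}\le\frac{kn}{R}\,\av{k-1}{a_t}+\av{k}{c_t}.
\]
\end{lm}

\begin{IEEEproof}
Multiply by $t^k$ and sum over $t<2R$. For $r<2R$, the coefficient of $a_r$ on the left is at least $(r-n)_+^k$. The remaining terms on the left are nonnegative. Finally, $r^k-(r-n)_+^k\le knr^{k-1}$.
\end{IEEEproof}

\subsubsection{Slow agent-side convergence}

Let $F_t=\E f(x_t)-f(x^\star)$. Convexity and $\E\|\nabla f(x_t)\|^2\le2F_t$ give
\[
\E\|x_{t+1}-x^\star\|^2\le\E\|x_t-x^\star\|^2-\alpha F_t+\alpha^2\nu_t^2 .
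\]
Summing over $t$, we obtain
\begin{equation}\label{eq:F}
\av{0}{F_t}\le\frac1{\alpha R}+\alpha\nu^2 .
\end{equation}
Smoothness gives
\begin{equation}\label{eq:descent}
F_{t+1}\le F_t-\tfrac\alpha2\E\|\nabla f(x_t)\|^2+\tfrac12\alpha^2\nu_t^2 .
\end{equation}
Lemma~\ref{lm:sum} with $n=k=1$ now yields
\[
\Es\lesssim\av{1}{\E\|\nabla f(x_t)\|^2}\lesssim\tau_s^{-2}+z+\tau_sz\lesssim\Phi_s .
\]

The next lemma shows that the slow agent-side stays close to a line that is known at the start of each window.

\begin{lm}[Nearly straight motion]\label{lm:straight}
Let $2\le n\le R$ be an integer, and put $p=n/R$ and $\beta=\alpha^2n\nu^2$. There are $\mathcal{F}_t$-measurable vectors $V_t$ and numbers $\delta_t\ge0$ such that
\[
\E\big\|x_{t+j}-x_t-\tfrac jnV_t\big\|^2\le\delta_t^2\qquad(t\ge0,\ 0\le j\le n),
\]
and
\[
\av{2}{\delta_t^2}\lesssim p^3+\beta,\qquad \av{2}{\E\|V_t\|^2}\lesssim p^2+\beta .
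\]
\end{lm}

\begin{IEEEproof}
Put $s=\alpha n$. Consider the Moreau envelope
\[
f^{s}(x)=\min_w\big\{f(w)+\|w-x\|^2/(2s)\big\},
\]
and let $P=P(x)$ be the minimizing point. The function $f^s$ is $(1/s)$-smooth, satisfies $f(x^\star)\le f^s\le f$, and has gradient $v=v(x)=(x-P)/s=\nabla f(P)$. Define
\[
B_x(w)=f(w)-f(P)-\langle v,w-P\rangle\ge0,
\]
and set $b(x)=B_x(x)$ and $Q=f-f^s$. Then
\begin{equation}\label{eq:Q}
\begin{aligned}
Q(x)&=b(x)+\tfrac s2\|v(x)\|^2,\\
Q(w)&\le B_x(w)+\tfrac s2\|v(x)\|^2\quad\text{for all }w.
\end{aligned}
\end{equation}
The identity follows from the definitions. For the inequality, replace $f$ by its tangent at $P(x)$ in the minimum that defines $f^s(w)$. This gives $f^s(w)\ge f(P)+\langle v,w-P\rangle-\frac s2\|v\|^2$.

\emph{Step 1: the average of $Q$.} Let $\gamma=\nabla f(x)$. By \eqref{eq:coco} with $w=P$,
\[
s\langle\gamma,v\rangle\ge Q(x)+\tfrac s2\|v\|^2+\tfrac12\|\gamma-v\|^2\ge Q(x)+\tfrac\alpha2\|\gamma\|^2 .
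\]
The last step uses $s\ge2\alpha$ and $1\ge2\alpha$. Smoothness of $f^s$ therefore gives
\[
\E f^s(x_{t+1})\le\E f^s(x_t)-\frac{\E Q(x_t)}n+\frac{\alpha\nu_t^2}{2n}.
\]
Apply Lemma~\ref{lm:sum} with a window of length one to $\E f^s(x_t)-f(x^\star)\le F_t$. By \eqref{eq:F},
\begin{equation}\label{eq:Qavg}
\av{1}{\E Q(x_t)}\lesssim\frac p{\alpha R}+\alpha\nu^2 .
\end{equation}
Set $V_t=-s\,v(x_t)$. Since $\|V_t\|^2\le2sQ(x_t)$, the bound on $V_t$ follows.

\emph{Step 2: comparison with a line.} Fix $t$, and write
\[
B=B_{x_t},\quad \ell_j=x_t+\tfrac jnV_t,\quad e_j=x_{t+j}-\ell_j .
\]
Then $e_0=0$ and $e_{j+1}=e_j-\alpha(\nabla B(x_{t+j})+\xi_{t+j})$. The function $B$ is convex, nonnegative and $1$-smooth, and it vanishes at $\ell_n=P(x_t)$. Hence, for $0\le j\le n$,
\begin{align*}
\langle\nabla B(x_{t+j}),e_j\rangle&\ge B(x_{t+j})-B(\ell_j)\\
&\ge B(x_{t+j})-(1-j/n)\,b(x_t).
\end{align*}
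Using $\|\nabla B\|^2\le2B$ and $\alpha\le1/4$, we get
\begin{align*}
\E\|e_{j+1}\|^2\le{}&\E\|e_j\|^2-\tfrac{3\alpha}2\E B(x_{t+j})\\
&+2\alpha(1-j/n)\E b(x_t)+\alpha^2\nu_{t+j}^2 .
\end{align*}
Let $N_t=\frac1{n+1}\sum_{j=0}^n\nu_{t+j}^2$, so that $\sum_tN_t\le R\nu^2$, and define
\[
\delta_t^2=\alpha(n+1)\big(\E b(x_t)+\alpha N_t\big).
\]
Summing over $j$ shows that $\E\|e_j\|^2\le\delta_t^2$ for $j\le n$, and also that
\[
\frac1{n+1}\sum_{j=0}^n\E B(x_{t+j})\le\frac23\big(\E b(x_t)+\alpha N_t\big).
\]

\emph{Step 3: the average of $b$.} The last inequality and \eqref{eq:Q} give
\[
\frac1{n+1}\sum_{j=0}^n\E Q(x_{t+j})\le\E Q(x_t)-\frac{\E b(x_t)}3+\frac{2\alpha N_t}3 .
\]
By Lemma~\ref{lm:sum} with $k=2$ and by \eqref{eq:Qavg},
\[
\av{2}{\E b(x_t)}\lesssim\frac{p^2}{\alpha R}+\alpha\nu^2 .
\]
Substituting this into the definition of $\delta_t^2$ completes the proof.
\end{IEEEproof}

\subsubsection{Fast agent-side convergence, convex case}

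Write
\begin{gather*}
u_t=\nabla_yg(x_t,y_t),\qquad U_t=\E\|u_t\|^2,\\
\varphi(x)=\min_yg(x,y),\qquad\psi(x,y)=g(x,y)-\varphi(x).
\end{gather*}
By Assumption~\ref{as:fast}, each $g(x,\cdot)$ has a minimizer in the closed unit ball. By Assumption~\ref{as:smooth}, the function $g(\cdot,y)-g(\cdot,w)$ is $\|y-w\|$-Lipschitz. Maximizing over $\|w\|\le1$ shows that
\begin{equation}\label{eq:lip}
\psi(\cdot,y)\ \text{ is }(\|y\|+1)\text{-Lipschitz}.
\end{equation}

\begin{lm}[Confinement]\label{lm:confine}
For all $t$, we have $\E(\|y_t\|+1)^2\le49$. Consequently, $U_t\le49$ and $\E\psi(x_t,y_t)\le7\sqrt{U_t}$.
\end{lm}

\begin{IEEEproof}
Fix $x$ and $y$. Let $u=\nabla_yg(x,y)$, and let $y^\star$ be a minimizer of $g(x,\cdot)$ with $\|y^\star\|\le1$.

Suppose that $\|y\|\ge3$. The segment from $y^\star$ to $y$ meets the unit sphere at a point $w$ with $\|w-y^\star\|\le2\le\|y-w\|$. Thus $\psi(x,0)\le\psi(x,w)\le\psi(x,y)/2$, and
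\[
\langle u,y\rangle\ge\psi(x,y)-\psi(x,0)\ge\tfrac12\psi(x,y)\ge\tfrac14\|u\|^2 .
\]
It follows that $\|y-\eta u\|\le\|y\|$. If instead $\|y\|<3$, then $\|y-\eta u-y^\star\|\le\|y-y^\star\|<4$, so $\|y-\eta u\|<5$.

In both cases an exact step does not increase $\rho(y)=(\|y\|-5)_+^2$. Since $\rho$ is $2$-smooth, $\E\rho(y_{t+1})\le\E\rho(y_t)+\eta^2\nu_t^2$. Hence $\E\rho(y_t)\le\tau_f^2z\le1$, which proves the first claim. The other two follow from $\|u\|\le\|y-y^\star\|$ and $\psi(x,y)\le\|u\|\,\|y-y^\star\|$.
\end{IEEEproof}

We also need a descent inequality, which does not use convexity. Let $\ell$ be a square-integrable $\mathcal{F}_r$-measurable point. Smoothness, the bound $\|\nabla_yg(\ell,y_r)-u_r\|\le\|\ell-x_r\|$, and Young's inequality give
\begin{equation}\label{eq:ystep}
\begin{aligned}
\E g(\ell,y_{r+1})\le{}&\E g(\ell,y_r)-\tfrac\eta2U_r\\
&+\eta\,\E\|\ell-x_r\|^2+\tfrac12\eta^2\nu_r^2 .
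\end{aligned}
\end{equation}

Fix an integer $h$ with $1/\eta\le h\le R/8$, and put $n=2h$ and $\lambda=\eta h\ge1$. Take $V_t$, $\delta_t$ and $N_t$ from Lemma~\ref{lm:straight} and its proof, and define
\[
q_t=\E[\psi(x_t,0)-\psi(x_{t+h},0)].
\]
In the following estimate, the first-order cost of the motion appears only through the difference $q_t-q_{t+h}$, which nearly cancels when we sum over $t$.

\begin{lm}[One window]\label{lm:window}
There is an absolute constant $C$ such that, for all $t\ge0$,
\begin{align*}
\frac1h\sum_{j=h}^{n-1}U_{t+j}\le{}&\frac{U_{t+h}}8+\frac{2(q_t-q_{t+h})}\lambda\\
&+C\Big(\frac1{\lambda^2}+\delta_t^2+\frac{\E\|V_t\|^2}\lambda+\eta N_t\Big).
\end{align*}
\end{lm}

\begin{IEEEproof}
Let $\ell_j=x_t+\frac jnV_t$ as before. For $h\le j\le n$, consider the potential
\[
S_j(y)=\frac nj\big(g(\ell_j,y)-\varphi(x_t)\big).
\]
For each $y$, the function
\[
\theta\mapsto g(x_t+\theta V_t,y)-\varphi(x_t)-\tfrac12\theta^2\|V_t\|^2
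\]
is concave and is nonnegative at $\theta=0$. Its quotient by $\theta$ is therefore nonincreasing for $\theta>0$. This means that
\[
S_{j+1}(y)\le S_j(y)+\|V_t\|^2/(2n).
\]
Combine this with \eqref{eq:ystep} for $\ell=\ell_j$ and $r=t+j$, and use $1\le n/j\le2$. Summing over $h\le j<n$ gives
\begin{equation}\label{eq:win}
\begin{aligned}
\frac\eta2\sum_{j=h}^{n-1}U_{t+j}\le{}&\E[S_h(y_{t+h})-S_n(y_{t+n})]\\
&+\tfrac14\E\|V_t\|^2+2\lambda\delta_t^2+3\lambda\eta N_t .
\end{aligned}
\end{equation}
Since $g(\ell_n,\cdot)\ge\varphi(\ell_n)$, the difference of potentials is at most
\[
2\psi(\ell_h,y_{t+h})+\big[2\varphi(\ell_h)-\varphi(\ell_0)-\varphi(\ell_n)\big].
\]
By \eqref{eq:lip}, Lemma~\ref{lm:confine} and the Cauchy--Schwarz inequality, the first term has expectation at most $14\sqrt{U_{t+h}}+14\delta_t$.

In the bracket, write $\varphi=g(\cdot,0)-\psi(\cdot,0)$. The smooth function $g(\cdot,0)$ contributes at most $\|V_t\|^2/4$. The function $\psi(\cdot,0)$ is $1$-Lipschitz. Replacing $\ell_h,\ell_n$ by $x_{t+h},x_{t+n}$ shows that its expected contribution is at most $q_t-q_{t+h}+3\delta_t$.

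Insert these bounds into \eqref{eq:win} and divide by $\lambda/2$. Young's inequality applied to $28\sqrt{U_{t+h}}/\lambda$ and $34\delta_t/\lambda$ gives the claim.
\end{IEEEproof}

We multiply the inequality of Lemma~\ref{lm:window} by $t^2$ and sum over $0\le t<R$. The left side is at least
\[
W:=\sum_{r=h}^{R+h-1}(r-n)_+^2\,U_r .
\]
We have $r-h\le2(r-n)$ for $r\ge3h$, and $U_r\le49$ for every $r$. Hence
\[
\frac18\sum_{t<R}t^2U_{t+h}\le\frac W2+49h^3 .
\]
By \eqref{eq:lip}, $q_t^2\le\frac12\E\|V_t\|^2+2\delta_t^2$, so $\av{2}{q_t^2}\lesssim p^2+\beta$. Summation by parts and the Cauchy--Schwarz inequality give
\begin{align*}
\sum_{t<R}t^2(q_t-q_{t+h})
&\le2h\sum_{t<R}t|q_t|+R\sum_{t=R}^{R+h-1}t|q_t|\\
&\le\big(2h\sqrt R+R\sqrt h\big)\big(R^3\av{2}{q_t^2}\big)^{1/2}\\
&\lesssim R^3\sqrt{p^3+\beta}.
\end{align*}
Lemma~\ref{lm:straight} bounds the remaining terms, and we obtain
\[
\frac W{R^3}\lesssim\frac1{\lambda^2}+p^3+\beta+\frac{p^2+\beta+\sqrt{p^3+\beta}}\lambda+\eta\nu^2 .
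\]
Because $\lambda\ge1$ and $p\le1$, the fourth term is $\mathcal{O}(\lambda^{-2}+p^3+\beta)$. Because $n\le R/4$, we also have $\Ef\lesssim W/R^3$. With $p=2\lambda/\tau_f$ and $\beta=2\lambda\tau_s^2z/\tau_f$, this proves
\begin{equation}\label{eq:master}
\Ef\lesssim\frac1{\lambda^2}+\frac{\lambda^3}{\tau_f^3}+\frac{\lambda\tau_s^2z}{\tau_f}+\tau_fz .
\end{equation}

It remains to choose the window. Let
\[
\lambda_\star=\min\big\{\tau_f^{3/5},\ (\tau_s^2z/\tau_f)^{-1/3}\big\},
\]
so that $\lambda_\star^{-2}\le\Phi_f$. If $\lambda_\star\le16$, then $\Ef\le49\lesssim\Phi_f$. Otherwise take $h=\lfloor\lambda_\star/(8\eta)\rfloor$. Then $1<\lambda_\star/16\le\lambda\le\lambda_\star/8$, and $h\le R/8$ because $\lambda_\star\le\tau_f$. Each of the first three terms in \eqref{eq:master} is $\mathcal{O}(\lambda_\star^{-2})$, so $\Ef\lesssim\Phi_f$. The bound on the loss follows from Lemma~\ref{lm:confine} and Jensen's inequality.

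\subsubsection{Fast agent-side convergence, non-convex case}

Let $\bar x_t$ be noise-free gradient descent on $f$ from $x_0$ with step size $\alpha$. Nonexpansiveness gives
\[
\E\|x_t-\bar x_t\|^2\le\alpha^2R\nu^2=\tau_s^2z .
\]
Put $d_t=\|\bar x_{t+1}-\bar x_t\|$. The noise-free versions of \eqref{eq:F} and \eqref{eq:descent} give $\sum_{t<R}(t+1)d_t^2\le2$. By the Cauchy--Schwarz inequality, $(\sum_{t<R}d_t)^2\le2(1+\ln R)$.

Set $a_t=\E g(\bar x_t,y_t)$ and $c_t=\eta\tau_s^2z+\eta^2\nu_t^2/2$. The function $\sqrt g$ is $1$-Lipschitz, because $\|\nabla g\|^2\le2g$. Minkowski's inequality and \eqref{eq:ystep} with $\ell=\bar x_t$ therefore give
\[
\sqrt{a_{t+1}}\le\sqrt{a_t-\tfrac\eta2U_t+c_t}+d_t .
\]
Hence $\Psi_t=a_t+\frac\eta2\sum_{r<t}U_r+\sum_{t\le r<R}c_r$ satisfies $\sqrt{\Psi_{t+1}}\le\sqrt{\Psi_t}+d_t$ for $t<R$. We conclude that
\[
\frac\eta2\sum_{r<R}U_r\le\Psi_R\le2\Psi_0+4(1+\ln R).
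\]
Since $\Psi_0=g(x_0,y_0)+\tau_f\tau_s^2z+\tau_f^2z/2$, dividing by $\eta R$ completes the proof of Theorem~\ref{thm:upper}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

Rescale so that $L=1$ and $D=13$, and write $\nu^2=H^2/A$ in these units. Let $\mathcal{W}$ be the supremum of $\Es+\Ef$ over the instances described in the theorem. It suffices to prove $\mathcal{W}\gtrsim\min\{1,T\}$ for each $T$ among
\[
(\alpha R)^{-2},\quad\alpha\nu^2,\quad\eta\nu^2,\quad(\eta R)^{-6/5},\quad(\alpha^2\nu^2/\eta)^{2/3}.
\]
Losses, errors and initial points that are not specified below are zero.

\subsubsection{Quadratic instances}

Take $f(x)=c(x-1)^2/2$ with $c=\min\{1,1/(2\alpha R)\}$. Then $|f'(x_r)|=c(1-\alpha c)^r\ge c/2$ for $r\le R$. The same example works on the fast agent-side, so
\begin{equation}\label{eq:lq1}
\mathcal{W}\gtrsim\min\{1,(\alpha R)^{-2}\}+\min\{1,(\eta R)^{-2}\}.
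\end{equation}
We may therefore assume from now on that $\alpha R\ge6$ and $\eta R\ge6$.

Next take $f(x)=x^2/2$, and give the agents independent symmetric errors $\pm H$. For $r\ge R/2$,
\[
\E x_r^2=\alpha^2\nu^2\textstyle\sum_{k<r}(1-\alpha)^{2k}\ge\alpha\nu^2/4 .
\]
Using this example on each side gives
\begin{equation}\label{eq:lq2}
\mathcal{W}\gtrsim(\alpha+\eta)\nu^2 .
\end{equation}

\subsubsection{A coupling with a flat region}

Let $\sat$ be the odd function with derivative $\sat'(a)=\min\{1,(2-|a|)_+\}$, so that $|\sat|\le3/2$. Define
\[
J(a,b)=\tfrac15\big[(|b|-1)_+^2+\sat(a)\sat(b)\big].
\]
Its gradient is Lipschitz, and almost everywhere
\[
0\le\partial_{bb}J\le\tfrac7{10},\qquad|\partial_{aa}J|\le\tfrac3{10},\qquad|\partial_{ab}J|\le\tfrac15 .
\]
Thus $J$ is $1$-smooth and is convex in $b$. Also $J(a,0)=0$ and $5J(a,b)\ge(|b|-1)_+^2-9/4$. Hence $J$ satisfies Assumption~\ref{as:fast} with $D=13$, and so does the sum of two copies of $J$ in separate variables. On $[-1,1]^2$ we have $J(a,b)=ab/5$.

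\subsubsection{A helical slow agent-side}

We use the following case of \cite[Theorem~4]{taylor}. A finite family of triples $(x_i,\gamma_i,\phi_i)$ consists of points, gradients and values of a convex $1$-smooth function on the whole space if and only if, for all $i$ and $j$,
\begin{equation}\label{eq:interp}
\phi_i-\phi_j-\langle\gamma_j,x_i-x_j\rangle\ge\tfrac12\|\gamma_i-\gamma_j\|^2 .
\end{equation}

Let $\Omega=(\eta R)^{2/5}\ge2$. If $\alpha R<2\Omega$, then \eqref{eq:lq1} already gives $\mathcal{W}\gtrsim\Omega^{-2}\ge(\eta R)^{-6/5}$. Assume therefore that $\alpha R\ge2\Omega$, and set
\[
\omega=\frac\Omega R,\qquad\delta^2=\frac1{8\Omega^3},\qquad\kappa=\delta^2\omega^3=\frac1{8R^3}.
\]
For $0\le t\le R+1$, define
\[
x_t=\Big(\sum_{r<t}\frac{2R-r}{2R^2},\ \delta\cos\omega t,\ \delta\sin\omega t\Big),
\]
and let $d_t=x_{t+1}-x_t$ for $t\le R$.

The first coordinate of $d_t$ lies in $[1/(2R),1/R]$, and its other two coordinates have norm at most $\delta\omega$. The first coordinate of $d_k-d_{k+1}$ equals $1/(2R^2)$, and its other two coordinates have norm at most $\delta\omega^2$. For all indices in range, it follows that
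\begin{equation}\label{eq:cone}
\begin{gathered}
\langle d_t,d_k-d_{k+1}\rangle\ge\kappa,\qquad0\le\langle d_t,d_k\rangle\le2/R^2,\\
\|d_k-d_{k+1}\|^2\le\kappa(2/R+\omega)\le\kappa\alpha .
\end{gathered}
\end{equation}

Put $\gamma_t=-d_t/\alpha$ for $t\le R$. For $t<R$, put $\bar d_t=(d_t+d_{t+1})/2$ and
\[
\phi_0=0,\qquad\phi_{t+1}=\phi_t-\langle d_t,\bar d_t\rangle/\alpha .
\]
For $i>j$, the left side of \eqref{eq:interp} equals
\[
\frac1\alpha\sum_{t=j}^{i-1}\langle d_t,d_j-\bar d_t\rangle\ge\frac\kappa\alpha\sum_{t=j}^{i-1}\Big(t-j+\frac12\Big)=\frac{\kappa(i-j)^2}{2\alpha}.
\]
For $i<j$, it equals
\[
\frac1\alpha\sum_{t=i}^{j-1}\langle d_t,\bar d_t-d_j\rangle\ge\frac\kappa\alpha\sum_{t=i}^{j-1}\Big(j-t-\frac12\Big)=\frac{\kappa(i-j)^2}{2\alpha}.
\]
By \eqref{eq:cone}, $\|\gamma_i-\gamma_j\|^2\le\kappa(i-j)^2/\alpha$. Hence \eqref{eq:interp} holds for $0\le i,j\le R$.

We next add a minimizer. With $a=1/(\alpha R)\le1$, we have $-2a\le\phi_t\le0$, $\|\gamma_t\|^2\le2a^2$ and $\|x_t\|^2\le2$ for $t\le R$. Add the point $x^\star=(12,0,0)$ with gradient $0$ and value $-3a$. The new cases of \eqref{eq:interp} hold because $\phi_t+3a\ge a\ge\frac12\|\gamma_t\|^2$ and
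\[
-3a-\phi_t-\langle\gamma_t,x^\star-x_t\rangle\ge-3a+6a-2a\ge\tfrac12\|\gamma_t\|^2 .
\]
We obtain a convex $1$-smooth $f$ that satisfies Assumption~\ref{as:slow}. Its gradient descent iterates from $x_0$ are exactly $x_0,\dots,x_R$.

Finally, let
\[
g(x,y)=J(x^{(2)},y^{(1)})+J(x^{(3)},y^{(2)}),
\]
and identify $\mathbb{R}^2$ with $\mathbb{C}$. While $|y_t|\le1$, the fast agent-side gradient is $\delta e^{\mathrm{i}\omega t}/5$. By induction, for all $t\le R$,
\[
|y_t|=\frac{\eta\delta}5\Big|\sum_{r<t}e^{\mathrm{i}\omega r}\Big|\le\frac{\pi\eta\delta}{5\omega}=\frac\pi{5\sqrt8}<1 .
\]
Thus $\|\nabla_yg(x_t,y_t)\|^2=(\eta R)^{-6/5}/200$ in every round, and $\mathcal{W}\gtrsim(\eta R)^{-6/5}$.

\subsubsection{Noise inherited from the slow agent-side}

Let $\Theta=\alpha^2\nu^2/\eta$. The errors may have less variance than allowed, so by decreasing $\nu$ it suffices to treat $0<\Theta\le1/8$. Set
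\[
n=\lfloor\Theta^{-1/3}/\eta\rfloor\ge8,\qquad\delta=\alpha\nu\sqrt n .
\]
Then $\Theta^{2/3}/2\le\delta^2\le\Theta^{2/3}\le1/4$ and $\eta n\delta\le1$.

If $\alpha n<1$, then $\delta^2\le\alpha\nu^2$ and \eqref{eq:lq2} suffices. If $n>R/10$, then $\delta^2\le100(\eta R)^{-2}$ and \eqref{eq:lq1} suffices. In the remaining case, take $f(x)=x^2/(2\alpha n)$ and $g=J$.

In each round, each agent independently has slow agent-side error $\pm A\nu\sqrt n$ with probability $1/(2nA)$ for each sign, and error zero otherwise. Its variance is $A\nu^2$. Call a nonzero error a jump. In one round, $x$ is multiplied by $1-1/n$ and each jump adds $\pm\delta$. In particular, $\E x_t^2\le\alpha^2\nu^2n=\delta^2$ for all $t$.

Fix $r\in[R/2,R)$ and put $t=r-n$. Consider the event on which
\begin{itemize}[leftmargin=*]
\item $|x_{r-5n}|\le2\delta$;
\item no jump occurs in rounds $r-5n,\dots,t-1$;
\item exactly one jump occurs in rounds $t,\dots,r-1$, and it adds $+\delta$ if $y_t\ge0$ and $-\delta$ otherwise.
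\end{itemize}
By Chebyshev's inequality and independence, its probability is at least
\[
\tfrac34\cdot\tfrac12\big(1-\tfrac1{nA}\big)^{5nA}\ge\tfrac38\cdot4^{-5}.
\]

Work on this event. Since $J(-a,-b)=J(a,b)$, we may assume that $y_t\ge0$. We have $|x_t|\le2\delta e^{-4}\le\delta/20$. Hence $|x_j|\le2\delta\le1$ for $t\le j\le r$, and $x_r\ge\delta/4-\delta/20=\delta/5$.

The map $b\mapsto b-\eta\,\partial_bJ(x_j,b)$ is nondecreasing, and it equals $b-\eta x_j/5$ on $[-1,1]$. Induction gives $y_j\ge-2\eta\delta(j-t)/5\ge-1$ for $t\le j\le r$. By convexity in $b$,
\[
\partial_bJ(x_r,y_r)\ge\partial_bJ(x_r,-1)=x_r/5\ge\delta/25 .
\]
Therefore $\Ef\gtrsim\delta^2\gtrsim\Theta^{2/3}$, which completes the proof of Theorem~\ref{thm:lower}. \hfill$\blacksquare$

\end{document}
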